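# Verifying Cut Sparsifiers via Grothendieck's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *cut error* of a weighted graph $H$ with respect to a connected weighted graph $G$ on the same $n$ vertices is the least $\epsilon$ such that every cut of $H$ is within a factor $1\pm\epsilon$ of the corresponding cut of $G$. We show that if $\epsilon\le1$, a semidefinite program certifies in polynomial time that the error is $O(\epsilon^{2/3}\log n)$. If $G$ has a constant spectral gap, it certifies $O(\epsilon^{2/3})$. Under a hypothesis on refuting random conjunctions, no polynomial time algorithm improves the exponent $2/3$ in the latter bound. Geometrically, every metric of negative type agrees, up to a factor $1+o(1)$, with the difference of two $\ell_1$ semimetrics that exceed it by at most a polylogarithmic factor. We also prove a Grothendieck inequality for metric spaces, and use it to approximate within $O(\log^2 n)$ a cut-norm in which sets are measured by their boundaries in a given graph.

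## 1 Introduction

Let $G$ and $H$ be graphs with nonnegative edge weights on a set $V$ of $n\ge2$ vertices, with $G$ connected. Write $G(S)$ for the weight of the edges of $G$ that leave $S$. The *cut error* of $H$ is

$$\mathrm{err}(G,H)=\max_{\emptyset\ne S\ne V}\frac{|H(S)-G(S)|}{G(S)}. \tag{1}$$

Since the work of Karger [13] and of Benczúr and Karger [6], many algorithms have started by replacing their input with a sparse graph of small cut error. Here we ask whether such a replacement can be checked. The additive version of the question, with no denominator in (1), is a cut-norm problem, and Alon and Naor [1] approximate it within a constant factor. They suggest that their technique should apply to other problems in which positive and negative terms cancel. Problem (1) is of this kind: it is the sparsest cut problem with demands of both signs.

A semimetric $d$ on $V$ is of *negative type* if $d(i,j)=\|u_i-u_j\|^2$ for some vectors $u_i$ in a Hilbert space. For a symmetric function $d$, put $G(d)=\sum_{i<j}G_{ij}d(i,j)$. The cut semimetric $\delta_S(i,j)=|1_S(i)-1_S(j)|$ is of negative type, so (1) has the relaxation

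$$\sigma(G,H)=\max\{|H(d)-G(d)| : d\text{ of negative type},\ G(d)=1\}. \tag{2}$$

It is computed by two semidefinite programs, one for each sign. We ignore the exponentially small error incurred in solving them.

For nonnegative demands, (2) is the Goemans–Linial relaxation of sparsest cut. Following the bounds of [4, 15, 3, 2], its integrality gap was shown to be $\Theta(\sqrt{\log n})$ in [10, 16]. One can apply these results to $H(S)/G(S)$ and to its reciprocal. However small the cut error is, this guarantees only a certificate that the cuts agree within a factor $O(\sqrt{\log n})$. The rounding distorts each distance by a large factor, so the cancellation between $H$ and $G$ is lost.

One can also compare the Laplacians, as in spectral sparsification [19]. For regular expanders, the method of Bilu and Linial [8] then gives a certificate of about $\sqrt\epsilon$, where $\epsilon=\mathrm{err}(G,H)$. In general the comparison fails. Joining the ends of a path by an edge of weight $\epsilon$ produces cut error $\epsilon$ but spectral error $\epsilon(n-1)$.

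Our main result is that for $\epsilon\le1$,

$$\epsilon\le\sigma(G,H)\le C\,\epsilon^{2/3}\min\{\log n,\ 1/\lambda\}. \tag{3}$$

Here and below $C$ denotes an absolute constant, not always the same one. The *spectral gap* $\lambda$ is the largest number such that, for all real $x$,

$$\sum_{i<j}G_{ij}(x_i-x_j)^2\ge\lambda\min_c\sum_i\deg(i)(x_i-c)^2 .$$

Thus, for any graph, every sparsifier of error $o(\log^{-3/2}n)$ can be certified to have error $o(1)$. We know of no earlier guarantee of this kind. The exponent $2/3$ is optimal for the program (2). Assuming a special case of a hypothesis of Barak, Kindler and Steurer [5], it is optimal on expanders for all polynomial time algorithms.

The loss in the exponent disappears if, as in the cut-norm, two sets are allowed. For a matrix $A$ with zero row and column sums we approximate

$$\max_{S,T}\frac{|\sum_{i\in S,j\in T}a_{ij}|}{\sqrt{G(S)G(T)}}$$

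within $O(\log^2n)$, and we prove a similar result for hypergraphs. The hypergraph problem contains both the cut-norm and sparsest cut. As an application, the sparsifiers obtained by uniform sampling can be certified with only a polylogarithmic loss.

The proofs split a vector solution into layers, one for each distance scale, using the random partitions of [9, 11]. Two layers of comparable scales are rounded together by Grothendieck's inequality, which preserves cancellation. Two layers of very different scales are almost orthogonal, by the triangle inequality. Balancing these estimates gives the exponent $2/3$.

Separating near scales from far ones is an idea used in [8] for the coordinates of an eigenvector. The closest earlier work is that of Bhaskara, Charikar, Manokaran and Vijayaraghavan [7], who study quadratic forms divided by the size of the support. They use constraints similar to the triangle inequality, and our hard instances adapt their unbalanced constructions and their use of random conjunctions.

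Section 2 contains the lower bounds. In Section 3 we prove (3) and its geometric form. Section 4 treats the problem with two sets, and Section 5 contains remarks and open problems.

## 2 Hardness of approximation

For general graphs, some dependence on $n$ is needed.

**Proposition 2.1** *Fix $0<\epsilon<1$. If $\mathrm{err}(G,H)\le\epsilon$ can be distinguished from $\mathrm{err}(G,H)\ge1$ in polynomial time, then the value of the uniform sparsest cut can be estimated within $O(1/\epsilon)$ in polynomial time.*

**Proof:** Obtain $H$ by adding $t$ to the weight of every pair. Then $\mathrm{err}(G,H)=t\max_S|S|(n-|S|)/G(S)$. Let $t$ run over powers of two. $\Box$

A recent preprint [17] shows that approximating uniform sparsest cut within any constant factor is NP-hard.

We turn to the exponent. An *$s$-AND formula* will mean a list of $sa$ conjunctions, each of $s$ literals, in $a$ Boolean variables. In a random formula all literals are independent and uniform.

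**Hypothesis R** *For every fixed $s$, no polynomial time algorithm accepts a random $s$-AND formula with probability $1-o(1)$ and rejects every formula in which a $1/(4s)$ fraction of the conjunctions can be satisfied.*

There are $s$ pairwise independent unbiased bits that are all true with probability at least $1/(2s)$. Hypothesis R is therefore a special case of the hypothesis of [5], which extends that of Feige [12]. Evidence for it from the sum-of-squares hierarchy appears in [14].

Represent a literal by a vector $\pm e_i\in R^a$. Let $B$ be the $a$ by $sa$ matrix whose $j$-th column is the sum of the literals of the $j$-th conjunction. Write $B(S,T)=\sum_{i\in S,j\in T}B_{ij}$.

**Lemma 2.2** *Let $2\le s\le a^{1/4}$. With probability $1-o(1)$ as $a\to\infty$, a random formula satisfies*
$$|B(S,T)|\le10\sqrt{s\ln s}\,(|S|+|T|)\quad\text{for all }S,T.$$

**Proof:** There are at most $(5sa/t)^t$ pairs with $|S|+|T|=t$. For each of them, $B(S,T)$ is a sum of at most $st$ independent symmetric variables with values in $\{0,\pm1\}$. Each variable is nonzero with probability at most $t/a$.

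If $t\ge a/s^2$, there are at most $s^{6t}$ pair. By Hoeffding's inequality, each fails with probability at most $2s^{-50t}$. The sum over these $t$ is $o(1)$.

If $t<a/s^2$, put $R=a/(st)>s$. There are at most $R^{6t}$ pairs. Moreover,
$$E[R^{\pm B(S,T)}]\le(1+Rt/a)^{st}\le e^t,$$
so $|B(S,T)|>10t$ with probability at most $2(eR^{-10})^t$. The total for this $t$ is at most $2R^{-2t}$. We always have $R\ge2$, and $R\ge a^{1/4}$ when $t\le\sqrt a$. Hence the sum is again $o(1)$. $\Box$

We build two graphs whose vertices are the variables, the conjunctions, and one more vertex $o$. Extend $B$ symmetrically to the first two classes, with zeros inside each class. Put $\tau=s^{-2}$ and $r_p=\tau\sum_q|B_{pq}|$, so that $\sum_pr_p\le2a$. For $p,q\neq o$ define

$$G_{pq}=\tau|B_{pq}|,\qquad H_{pq}=G_{pq}-\tau B_{pq},$$
$$G_{op}=1+r_p,\qquad H_{op}=G_{op}+\tau\sum_qB_{pq}.$$

All weights are nonnegative. Since $\deg(p)\le2G_{op}$, the choice $c=x_o$ shows that $G$ has spectral gap at least $1/2$. If $S$ is a set of variables and $T$ a set of conjunctions, then

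$$H(S\cup T)-G(S\cup T)=2\tau B(S,T),\qquad |S|+|T|\le G(S\cup T)\le|S|+|T|+4a. \tag{4}$$

**Theorem 2.3** *Assume Hypothesis R, and let $s$ be a sufficiently large constant. No polynomial time algorithm distinguishes*
$$\mathrm{err}(G,H)\le20s^{-3/2}\sqrt{\ln s}\qquad\text{from}\qquad\mathrm{err}(G,H)\ge\frac1{24s},$$
*even when $G$ has spectral gap at least $1/2$.*

**Proof:** For a random formula, the first bound follows from Lemma 2.2 and (4). Suppose instead that $x\in\{-1,1\}^a$ satisfies a set $T$ of $\lceil a/4\rceil$ conjunctions. Then $\sum_i\sum_{j\in T}x_iB_{ij}\ge sa/4$, so one of the two level sets $S$ of $x$ has $|B(S,T)|\ge sa/8$. By (4), the error is at least $2\tau(sa/8)/(6a)=1/(24s)$. $\Box$

For the program (2) itself, no hypothesis is needed.

**Proposition 2.4** *For each fixed $s\ge2$, the graphs built from a random formula satisfy $\sigma(G,H)\ge1/(Cs)$ with probability $1-o(1)$. Hence the exponent $2/3$ in (3) cannot be increased.*

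**Proof:** Put $z_o=0$, put $z_i=e_i$ for a variable $i$, and put $z_j=s^{-1}\sum_i\mathrm{sign}(B_{ij})e_i$ for a conjunction $j$. Then $|z_p\cdot z_q|\le1/s$ whenever $p\ne q$. Let $u_p=z_p+\sqrt{3/s}\,e'_p$, where the $e'_p$ are new orthonormal vectors. For distinct $p,q,r$ we have $(u_q-u_p)\cdot(u_r-u_p)\ge0$, which is the triangle inequality for $d(p,q)=\|u_p-u_q\|^2$.

All distances are $O(1)$, and those from $o$ to conjunctions are $O(1/s)$. Thus $G(d)=O(a)$. On the other hand, summing over variables $i$ and conjunctions $j$,

$$H(d)-G(d)=\tau\sum_{i,j}B_{ij}\big(d(o,i)+d(o,j)-d(i,j)\big)=\frac{2\tau}{s}\sum_{i,j}(|B_{ij}|+3B_{ij}).$$

With probability $1-o(1)$ we have $\sum|B_{ij}|=(1-o(1))s^2a$ and $\sum B_{ij}=o(a)$. The right hand side is then $(2-o(1))a/s$. $\Box$

## 3 Approximating the cut error

We use Grothendieck's inequality in the two forms given in Theorem 3.3 and Lemma 4.2 of [1]. They are stated there for unit vectors. Shorter vectors can be completed to unit length in new orthogonal directions.

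**(G1)** Given a matrix $(m_{ij})$, one can find in deterministic polynomial time signs $x_i,y_j$ such that $|\sum m_{ij}u_i\cdot v_j|\le34\sum m_{ij}x_iy_j$ for all vectors $u_i,v_j$ of norm at most 1.

**(G2)** Given finitely many vectors $u_i,v_j$ of norm at most 1, there are random signs $x_i,y_j$ with $u_i\cdot v_j=K\,E[x_iy_j]$ for all $i,j$, where $K=\pi/(2\ln(1+\sqrt2))$.

A *chain* for a semimetric $d$ on $V$ is a sequence of partitions $(P_k)_{k\in Z}$ such that:

- $P_k$ refines $P_{k+1}$;
- the parts of $P_k$ have diameter at most $2^k$;
- $P_k=\{V\}$ for all large $k$.

For $e\subset V$, let $\chi_k(e)=0$ if $e$ lies in one part of $P_k$, and let $\chi_k(e)=1$ otherwise. Put

$$W_k=\sum_eG_e\,\chi_k(e),\qquad Z=\sum_k2^kW_k ,$$

where $e$ runs over the edges of $G$. If $S$ is a union of parts of $P_k$, then $G(S)\le W_k$.

The first part of the next lemma is the construction of [9, 11]. We include its proof because Section 4 needs it for sets and not only for pairs.

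**Lemma 3.1** *(i) For every semimetric $d$ one can sample in polynomial time a chain such that, for every nonempty $e\subset V$,*
$$E\sum_k2^k\chi_k(e)\le8(1+\ln n)\,\mathrm{diam}(e).$$
*In this chain $P_k=\{V\}$ whenever $2^k\ge4\,\mathrm{diam}(V)$.*

*(ii) If $d$ is of negative type and $G$ has spectral gap $\lambda$, one can find in polynomial time a chain with $Z\le8G(d)/\lambda$.*

**Proof:** (i) Choose a uniformly random order of $V$ and an independent uniform $\theta\in[1/4,1/2]$. Let $c_l(i)$ be the first point within distance $\theta2^l$ of $i$. Put two points in the same part of $P_k$ if $c_l$ agrees on them for all $l\ge k$. This is a chain with the last stated property, and
$$\sum_k2^k\chi_k(e)\le2\sum_l2^l\,1[c_l\text{ is not constant on }e].$$

List the points as $z_1,\ldots,z_n$ by increasing distance from $e$. Let $I_t$ be the interval of length $\mathrm{diam}(e)$ with left endpoint $d(z_t,e)$. Suppose that $c_l$ is not constant on $e$, and let $z_t$ be the first point in the random order that is within $\theta2^l$ of $e$. Then $z_t$ is not within $\theta2^l$ of every point of $e$, so $\theta2^l\in I_t$. Also, $z_t$ precedes $z_1,\ldots,z_{t-1}$. These two independent events have joint probability
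$$\frac1t\cdot2^{2-l}\,\big|I_t\cap[2^{l-2},2^{l-1}]\big|.$$
Multiply by $2^{l+1}$ and sum over $l$ and $t$.

(ii) Choose a vertex $o$ with probability proportional to its degree, and put $\bar u=E\,u_o$. Then
$$E\sum_i\deg(i)d(i,o)=2\sum_i\deg(i)\|u_i-\bar u\|^2\le2G(d)/\lambda .$$
Fix the vertex $o$ that minimizes the sum. Let $P_k$ consist of the ball of radius $2^{k-1}$ about $o$ and of singletons. Then $\sum_k2^k\chi_k(\{i,j\})\le4(d(i,o)+d(j,o))$, and summing over the edges gives the claim. $\Box$

Fix a chain, and suppose that $\|u_i-u_j\|^2\le d(i,j)$ for all $i,j$. Let $r_k(i)$ be the least element of the part of $P_k$ containing $i$. The $k$-th *layer* of $u$ is
$$f_k(i)=u_{r_k(i)}-u_{r_{k+1}(i)}.$$
It is constant on the parts of $P_k$, and it vanishes if $P_k=P_{k+1}$. So fewer than $n$ layers are nonzero. Furthermore,

$$\|f_k(i)\|^2\le2^{k+1},\qquad u_i-u_j=\sum_k\big(f_k(i)-f_k(j)\big). \tag{5}$$

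For the rest of this section $d(i,j)=\|u_i-u_j\|^2$ is of negative type. By (5),

$$d=\sum_{k,l}\phi_{kl},\qquad\text{where }\ \phi_{kl}(i,j)=\big(f_k(i)-f_k(j)\big)\cdot\big(f_l(i)-f_l(j)\big). \tag{6}$$

The Cauchy–Schwarz inequality bounds $\phi_{kl}$ by a constant times the geometric mean of the two scales. The triangle inequality replaces this by the smaller scale.

**Lemma 3.2** *If $k\le l$, then $|\phi_{kl}(i,j)|\le8\cdot2^k\,\chi_l(\{i,j\})$.*

**Proof:** If $i$ and $j$ lie in one part of $P_l$, then $f_l(i)=f_l(j)$ and there is nothing to prove. For any four points,
$$2(u_p-u_q)\cdot(u_{p'}-u_{q'})=\big(d(p,q')-d(q,q')\big)+\big(d(q,p')-d(p,p')\big).$$
Hence $|(u_p-u_q)\cdot(u_{p'}-u_{q'})|\le d(p,q)$. Expanding $\phi_{kl}(i,j)$ gives four inner products of this form, each with $p,q$ in one part of $P_{k+1}$. $\Box$

For near scales we need to pass from two sign vectors to cuts. If $x,y\in\{-1,1\}^V$ equal 1 exactly on $S$ and $T$ respectively, then

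$$(x_i-x_j)(y_i-y_j)=2\big(\delta_{S\cap T}+\delta_{S\cup T}-\delta_{S\setminus T}-\delta_{T\setminus S}\big)(i,j). \tag{7}$$

Indeed, both sides equal 4 between $S\cap T$ and the complement of $S\cup T$. They equal $-4$ between $S\setminus T$ and $T\setminus S$, and they vanish on all other pairs.

**Theorem 3.3** *Let $G$ be connected with spectral gap $\lambda$. There is an algorithm, running in expected polynomial time, that finds a cut whose relative error $\epsilon_0=|H(S)-G(S)|/G(S)$ always satisfies*
$$\epsilon_0\le\mathrm{err}(G,H)\le\sigma(G,H)\le C\min\{\log n,1/\lambda\}\;\epsilon_0^{2/3}(1+\epsilon_0)^{1/3}.$$

**Proof:** Let $d$ be an optimal solution of (2). Sample chains from Lemma 3.1(i) until $Z\le16(1+\ln n)$. By Markov's inequality, each attempt succeeds with probability at least $1/2$. Use the chain of Lemma 3.1(ii) instead if it has a smaller value of $Z$.

Write $D=H-G$, and let $L$ be the Laplacian of this signed graph. For each distinct partition $P_k$, merge the rows and the columns of $L$ within each part, and apply (G1). This gives sign vectors $x,y$ that are constant on the parts of $P_k$. The *candidates* are the four sets in (7) for each such pair $x,y$, together with all parts of all the partitions. Output the nontrivial candidate of largest relative error $\epsilon_0$.

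Fix $k\le l$. Both $f_k$ and $f_l$ are constant on the parts of $P_k$. The four sets obtained from $P_k$ are unions of its parts, so (7) gives $x^TLy\le8\epsilon_0W_k$. By (5) and (G1),

$$|D(\phi_{kl})|=\Big|\sum_{i,j}L_{ij}f_k(i)\cdot f_l(j)\Big|\le34\cdot2^{(k+l+2)/2}\cdot8\epsilon_0W_k=544\,\epsilon_0\,2^{(l-k)/2}\cdot2^kW_k. \tag{8}$$

The weight of the edges of $H$ between different parts of $P_l$ is
$$\frac12\sum_{S\in P_l}H(S)\le(1+\epsilon_0)W_l .$$
Since $|D_{ij}|\le G_{ij}+H_{ij}$, Lemma 3.2 gives

$$|D(\phi_{kl})|\le8(2+\epsilon_0)\,2^{-(l-k)}\cdot2^lW_l. \tag{9}$$

Group the terms of (6) according to $t=|l-k|$. Within each group use either (8) or (9) throughout. This yields
$$\sigma(G,H)=|D(d)|\le2Z\sum_{t\ge0}\min\big\{544\,\epsilon_02^{t/2},\ 8(2+\epsilon_0)2^{-t}\big\}.$$
If $\epsilon_0=0$, the right hand side vanishes. Otherwise the two expressions are equal for one real $t$, and their common value is $O(\epsilon_0^{2/3}(1+\epsilon_0)^{1/3})$. Their minimum decreases geometrically on both sides of this point, which proves the theorem. $\Box$

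This proves (3). The same decomposition gives a statement about metrics alone. Recall that an $\ell_1$ semimetric is a nonnegative combination of cut semimetrics.

**Theorem 3.4** *For every $n$-point semimetric $d$ of negative type and every $t\ge1$, there are $\ell_1$ semimetrics $\rho_+,\rho_-$ such that, on every pair of points,*
$$\rho_++\rho_-\le(Ct\log n)\,d\qquad\text{and}\qquad|d-(\rho_+-\rho_-)|\le\frac{C\log n}{t^2}\,d.$$

**Proof:** Take the random chain of Lemma 3.1(i), and put $M=\lceil2\log_2t\rceil$. For $0\le l-k\le M$, apply (G2) to the normalized values of $f_k$ and $f_l$ on the parts of $P_k$. We obtain
$$\phi_{kl}(i,j)=K\,2^{(k+l+2)/2}\,E[(x_i-x_j)(y_i-y_j)].$$
By (7), this is the difference of two $\ell_1$ semimetrics whose sum is at most $16K\,2^{(l-k)/2}\,2^k\chi_k$.

Hence the terms of (6) with $|k-l|\le M$ add up to a difference of two $\ell_1$ semimetrics whose sum is at most $C2^{M/2}\sum_k2^k\chi_k$. By Lemma 3.2, the remaining terms have total absolute value at most $C2^{-M}\sum_l2^l\chi_l$. Now average over the chain. $\Box$

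## 4 The cut-norm relative to a graph

Let $G$ and $G'$ be connected hypergraphs with positive weights on sets $X$ and $Y$. Suppose that each has between 2 and $n$ vertices and at most $m$ edges. Let $G(S)$ be the weight of the edges that meet both $S$ and its complement. For a semimetric $d$, let $G(d)=\sum_eG_e\,\mathrm{diam}_d(e)$. For a matrix $A=(a_{ij})_{i\in X,j\in Y}$ with zero row and column sums, define

$$\|A\|_{G,G'}=\max_{S,T}\frac{|A(S,T)|}{\sqrt{G(S)G'(T)}},$$

where $A(S,T)=\sum_{i\in S,j\in T}a_{ij}$, and $S,T$ range over nonempty proper subsets. If each hypergraph has a single edge, of weight 1 and containing all its vertices, this is the cut-norm.

### 4.1 A Grothendieck inequality for metric spaces

The *aspect ratio* of a metric is the ratio between its largest and its smallest positive distance.

**Theorem 4.1** *Let $d,d'$ be metrics on $X,Y$ of aspect ratio at most $\Phi$. Suppose that $\|u_i-u_{i'}\|^2\le d(i,i')$ and $\|v_j-v_{j'}\|^2\le d'(j,j')$ for all $i,i',j,j'$. Then*
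$$\Big|\sum_{i,j}a_{ij}u_i\cdot v_j\Big|\le C\log n\,\log(2\Phi)\,\|A\|_{G,G'}\sqrt{G(d)G'(d')}.$$
*In expected polynomial time one can find a pair $S,T$ whose ratio may replace $\|A\|_{G,G'}$ in this inequality.*

**Proof:** By Lemma 3.1(i) and repeated sampling, find chains $(P_k)$ and $(P'_l)$ with
$$Z\le16(1+\ln n)G(d),\qquad Z'\le16(1+\ln n)G'(d').$$
Let $f_k$ and $g_l$ be the layers of $u$ and $v$. If $f_k\ne0$, then $2^k$ lies between half the smallest distance and four times the largest. So each of $u,v$ has at most $N=\log_2\Phi+4$ nonzero layers.

For each pair of nonzero layers, merge the rows of $A$ according to $P_k$ and its columns according to $P'_l$, and apply (G1). Let $S,T$ be the sets on which the resulting signs are positive. Since the row and column sums vanish, $x^TAy=4A(S,T)$. If $\alpha$ is the largest ratio found in this way, then
$$\Big|\sum_{i,j}a_{ij}f_k(i)\cdot g_l(j)\Big|\le272\,\alpha\sqrt{2^kW_k}\,\sqrt{2^lW'_l}.$$
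Translating $u$ or $v$ does not change the bilinear form. By (5) and the Cauchy–Schwarz inequality, its absolute value is therefore at most $272\,\alpha N\sqrt{ZZ'}$. $\Box$

For $\Phi\le n$, the order $\log^2n$ is best possible, even for a cycle and scalar $u_i$. Let $n=2^h$, let $G=G'$ be the cycle with unit weights, and let $d=d'$ be its path metric divided by $n$. Then $G(d)=1$. Put

$$u_i=v_i=\sum_{k=0}^{h-2}2^{-k/2}\cos\frac{2\pi2^ki}{n},\qquad b_i=\frac1n\sum_{k=0}^{h-2}2^{k/2}\cos\frac{2\pi2^ki}{n},\qquad a_{ij}=b_ib_j .$$

Then $\sum b_i=0$, and
$$|u_i-u_j|\le\sum_k2^{-k/2}\min\{2,\,2\pi2^kd(i,j)\}\le C\sqrt{d(i,j)}.$$
The sum of the $k$-th cosine over any arc has absolute value at most $n2^{-k}$. Therefore
$$\Big|\sum_{i\in S}b_i\Big|\le\sum_k2^{k/2}\min\{1,\,2^{-k}G(S)\}\le C\sqrt{G(S)},$$
so $\|A\|_{G,G}=O(1)$. By orthogonality, however, $\sum a_{ij}u_iv_j=(h-1)^2/4$.

### 4.2 The algorithm

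**Theorem 4.2** *There is an algorithm, running in expected polynomial time, that always finds sets $S,T$ with*
$$\frac{|A(S,T)|}{\sqrt{G(S)G'(T)}}\ge\frac{\|A\|_{G,G'}}{C\log n\,\log(2m)}.$$
*For graphs the approximation factor is $O(\log^2n)$, whatever the weights.*

**Proof:** Let $S^*,T^*$ be optimal. By trying powers of two, we may assume that we know $\beta,\beta'$ with
$$G(S^*)\le\beta\le2G(S^*),\qquad G'(T^*)\le\beta'\le2G'(T^*).$$
Contract all edges of $G$ heavier than $\beta$ and all edges of $G'$ heavier than $\beta'$, merging the corresponding rows and columns of $A$. The optimal pair survives, and surviving pairs keep their ratios.

Maximize $\sum a_{ij}u_i\cdot v_j$ over vectors and semimetrics $d,d'$ subject to
$$\|u_i-u_{i'}\|^2\le d(i,i')\le1,\qquad G(d)\le\beta,$$
and the corresponding constraints on $v,d',\beta'$. This is a semidefinite program, and its value is at least $|A(S^*,T^*)|$.

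Add $1/m$ to every distance between distinct points. The aspect ratios are now at most $m+1$. Since no heavy edges remain, $G(d)\le2\beta$ and $G'(d')\le2\beta'$. Apply Theorem 4.1. For graphs, merge parallel edges first, so that $m\le n^2$. $\Box$

### 4.3 Positive semidefinite matrices

If $G=G'$ and $A$ is positive semidefinite, then $A(S,T)^2\le A(S,S)A(T,T)$. Hence $\|A\|_{G,G}=\max_SA(S,S)/G(S)$, and one of the two sets found in Theorem 4.2 attains the stated approximation for this maximum.

When $A$ is the Laplacian of a demand graph, this is the sparsest cut problem. That problem thus keeps a polylogarithmic approximation when negative demands are allowed, provided their Laplacian remains positive semidefinite.

### 4.4 Sampled sparsifiers

If $L$ is the Laplacian of $H-G$, then $L(S,S)=H(S)-G(S)$, so $\mathrm{err}(G,H)\le\|L\|_{G,G}$. For uniform sampling, the usual error bound holds for this larger quantity too.

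**Proposition 4.3** *Let $G$ be an unweighted multigraph of edge connectivity $c\geq 1$. Form $H$ by keeping each edge independently with probability $p$ and giving it weight $1/p$. Suppose that $\eta=10\sqrt{\ln n/(pc)}\le1$. Then $\|L\|_{G,G}\le\eta$ with probability at least $1-1/n$. In that case Theorem 4.2 certifies that $\mathrm{err}(G,H)=O(\eta\log^2n)$.*

**Proof:** Consider sets with $s=G(S)\le t=G(T)$. The quantity $L(S,T)$ is a sum of at most $s$ independent centered variables, each with absolute value and variance at most $1/p$. If $\eta\sqrt{st}\le3s$, Bernstein's inequality gives
$$\Pr\big[|L(S,T)|>\eta\sqrt{st}\big]\le2e^{-p\eta^2t/4}=2n^{-25t/c}.$$

For every positive integer $j$, there are at most $n^{2j}$ cuts of size at most $jc$ (see [13]). So there are at most $4n^{4(j+1)}$ pairs with $jc\le t<(j+1)c$. The total probability of failure is at most $\sum_{j\ge1}8n^{4-21j}\le1/n$.

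Suppose that none of these pairs fails. They include all pairs with $S=T$, so $H(S)\le2G(S)$ for every $S$. For each remaining pair, $|L(S,T)|\le H(S)+G(S)\le3s<\eta\sqrt{st}$. $\Box$

## 5 Concluding remarks

- The proof of Theorem 3.3 applies to arbitrary signed demands $D$. Put $\epsilon=\max_S|D(S)|/G(S)$, and let $\Lambda$ be the same maximum for the demands $|D_{ij}|$. Then $|D(d)|\le C\log n\cdot\epsilon^{2/3}\Lambda^{1/3}G(d)$ for every $d$ of negative type. Compared with the logarithmic bound of [4, 15], cancellation by a factor $\Lambda/\epsilon$ costs only its cube root.

- Unlike the theorem of [1], Theorem 3.3 is not a constant factor approximation. Section 2 indicates that none exists, but the optimality of $2/3$ among all algorithms rests on Hypothesis R. It would be good to derive it from $P\ne NP$.

- We have not determined the right power of the logarithm in (3). The integrality gap of [16] gives pairs with cut error $O(\log^{-1/2}n)$ and $\sigma\ge1$. We prove $\sigma=o(1)$ only for error $o(\log^{-3/2}n)$. Can $\log n$ be replaced by $\sqrt{\log n}$ in Theorem 3.4?

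- For graphs, the tree approximations of Räcke [18] suggest another route to a polylogarithmic factor in Theorem 4.2. The example in Section 4.1 shows that Theorem 4.1 cannot be improved for $\Phi\le n$. It does not rule out a better algorithm for $\|A\|_{G,G'}$.

## References

[1] N. Alon and A. Naor, Approximating the cut-norm via Grothendieck's inequality, SIAM J. Comput. 35 (2006), 787–803. Statement numbers refer to the draft version.

[2] S. Arora, J. R. Lee and A. Naor, Euclidean distortion and the sparsest cut, J. Amer. Math. Soc. 21 (2008), 1–21.

[3] S. Arora, S. Rao and U. Vazirani, Expander flows, geometric embeddings and graph partitioning, J. ACM 56 (2009), Article 5.

[4] Y. Aumann and Y. Rabani, An $O(\log k)$ approximate min-cut max-flow theorem and approximation algorithm, SIAM J. Comput. 27 (1998), 291–301.

[5] B. Barak, G. Kindler and D. Steurer, On the optimality of semidefinite relaxations for average-case and generalized constraint satisfaction, Proc. ITCS (2013).

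[6] A. A. Benczúr and D. R. Karger, Approximating $s$-$t$ minimum cuts in $\tilde O(n^2)$ time, Proc. 28th ACM STOC (1996), 47–55.

[7] A. Bhaskara, M. Charikar, R. Manokaran and A. Vijayaraghavan, On quadratic programming with a ratio objective, Proc. ICALP (2012).

[8] Y. Bilu and N. Linial, Lifts, discrepancy and nearly optimal spectral gap, Combinatorica 26 (2006), 495–519.

[9] G. Calinescu, H. Karloff and Y. Rabani, Approximation algorithms for the 0-extension problem, SIAM J. Comput. 34 (2005), 358–372.

[10] A. Chang, A. Naor and K. Ren, Optimal rounding for sparsest cut, Proc. 57th ACM STOC (2025).

[11] J. Fakcharoenphol, S. Rao and K. Talwar, A tight bound on approximating arbitrary metrics by tree metrics, J. Comput. System Sci. 69 (2004), 485–497.

[12] U. Feige, Relations between average case complexity and approximation complexity, Proc. 34th ACM STOC (2002), 534–543.

[13] D. R. Karger, Random sampling in cut, flow, and network design problems, Math. Oper. Res. 24 (1999), 383–413.

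[14] P. K. Kothari, R. Mori, R. O'Donnell and D. Witmer, Sum of squares lower bounds for refuting any CSP, Proc. 49th ACM STOC (2017).

[15] N. Linial, E. London and Y. Rabinovich, The geometry of graphs and some of its algorithmic applications, Combinatorica 15 (1995), 215–245.

[16] A. Naor and R. Young, Vertical perimeter versus horizontal perimeter, Ann. of Math. 188 (2018), 171–279.

[17] OpenAI, Constant-factor hardness of uniform sparsest cut, preprint (2026), github.com/openai/math.

[18] H. Räcke, Optimal hierarchical decompositions for congestion minimization in networks, Proc. 40th ACM STOC (2008), 255–264.

[19] D. A. Spielman and S.-H. Teng, Spectral sparsification of graphs, SIAM J. Comput. 40 (2011), 981–1025.
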